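# Minimal systems of differential equations for instanton expansions of the free energy

Claude

*Autonomous unpublished manuscript*

## Abstract

The low temperature free energy of a diffusion can be expanded by integrating ordinary differential equations along the instanton. Ferré and Grafke obtain the first correction from a Riccati equation and propose a hierarchy of tensor equations for the next ones. We determine how many equations such a computation needs. We consider diffusions in $\mathbb R^d$ with nondegenerate additive noise, a possibly time-dependent drift and a unique nondegenerate instanton. The competing methods are the well-posed differential systems, with separated boundary conditions, that read derivatives of the drift along the instanton.

If the system is solved backward in time, the minimal number of unknowns for the correction of order $M\geq1$, not counting the instanton, is an explicit integer equivalent to $d^{2M}/(2M)!$ for large $d$. With conditions at both ends, it is exactly
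$$\binom{d+M+2}{M+1}-2d-M-2\sim\frac{d^{M+1}}{(M+1)!},$$
and we construct a system of this size. In particular, the Riccati equation is minimal. For $d\geq2$, both lower bounds hold already for time-dependent drifts that are quadratic near the instanton. For $M\geq2$, the second one also holds, to leading order in $d$, for time-independent gradient dynamics in a uniformly convex potential.

## 1. Introduction

Free energies of weakly perturbed dynamics are dominated by rare trajectories, which makes them expensive to sample. These trajectories concentrate around a deterministic path, the instanton, and the free energy has an asymptotic expansion in the temperature whose coefficients depend only on a neighbourhood of this path [2, 3, 11]. When the dimension $d$ is large, the difficulty is to evaluate the coefficients.

Ferré and Grafke [10] approach this problem by expanding the optimal control around the instanton. The first correction is then the integral of the solution to a $d\times d$ Riccati equation. They indicate that all higher corrections follow from further tensor equations, solved backward in time [10, Remarks 1 and 2]. Riccati formulas for prefactors are developed in [4, 14, 18], and the variance of the associated estimators is studied in [9]. Their size motivated the approximation by dominant eigenvalues in [19]. Beyond Gaussian order, corrections have also been evaluated from discretized path integrals [8]. We are not aware of any lower bound on the number of equations, even for the first correction.

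Our first goal is to show that the backward hierarchy can be greatly reduced. To reach order $M$, it needs tensors of order up to $2M$. We stop it at order $M+1$ and add a smaller forward system for the cumulants of the tilted process. For fixed $M$, the number of unknowns falls from about $d^{2M}/(2M)!$ to about $d^{M+1}/(M+1)!$.

Our second goal is to show that nothing more can be gained. Consider all well-posed differential systems along the instanton, with separated boundary conditions, that apply to time-dependent drifts with a unique nondegenerate instanton. For every $d$ and $M$, the forward–backward system has the smallest possible number of unknowns, and the backward hierarchy has the smallest number among backward systems. These bounds concern deterministic differential systems, and not arbitrary algorithms.

Several ideas are borrowed. The reduction is a form of Wigner's $2n+1$ rule [13], known in deterministic optimal control from [20]. Bounding the number of real messages between two agents by the rank of a mixed Hessian is due to Abelson [1] and, for equilibrium conditions, to Chen [5]. The underlying pasting argument comes from the theory of message spaces [15, 17]. Minimal dimensions of causal systems are the subject of realization theory [12]. We use the Borsuk–Ulam theorem as in [7], and produce Lie brackets by fast oscillations as in [16]. What is new here is the forward–backward system, the computation of the ranks that match it and the backward hierarchy exactly, and the examples.

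Section 2 sets up the expansion and defines the competing methods. The main results are stated in Section 3 and made explicit at second order in Section 4. Section 5 discusses their limitations. The proofs are in the appendices.

## 2. Instanton expansion and differential schemes

We first recall the objects used in [10], and then make precise what it means to compute a coefficient by differential equations.

### 2.1. Free energy and instanton

Fix $T>0$, $x_0\in\mathbb R^d$ and a matrix $\sigma$ such that $D=\sigma\sigma^{\mathrm T}$ is positive definite. Consider
$$dX_t=b(t,X_t)\,dt+\sqrt\varepsilon\,\sigma\,dB_t,\qquad X_0=x_0,\qquad Z_\varepsilon=\varepsilon\log\mathbb E\big[e^{f(X_T)/\varepsilon}\big],\tag{1}$$
where $b$ and $f$ are smooth and uniformly Lipschitz in $x$. For paths starting at $x_0$, let
$$J(\varphi)=f(\varphi_T)-\frac12\int_0^T\big|D^{-1/2}(\dot\varphi_t-b(t,\varphi_t))\big|^2dt.$$
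A maximizer $\phi$ of $J$ is an instanton. Together with its momentum $\theta$, it solves
$$\dot\phi=b+D\theta,\quad\phi_0=x_0,\qquad\dot\theta=-(\nabla b)^{\mathrm T}\theta,\quad\theta_T=\nabla f(\phi_T),\tag{2}$$
where $b$ and its Jacobian are evaluated at $(t,\phi_t)$. The associated Riccati equation is
$$\dot K+(\nabla b)^{\mathrm T}K+K\nabla b+\nabla^2(\theta\cdot b)+KDK=0,\qquad K_T=\nabla^2f(\phi_T).\tag{3}$$
We call the problem $(b,f)$ *regular* if the instanton is unique and nondegenerate, the latter meaning that (3) has a solution on all of $[0,T]$.

### 2.2. The backward hierarchy

Set $y=x-\phi_t$ and $v_t(y)=b(t,\phi_t+y)-\dot\phi_t$. In these coordinates, the Hamilton–Jacobi–Bellman equation for the optimal control is
$$\partial_tg+\mathcal H_t[g]=0,\qquad g_T=f(\phi_T+\cdot),\qquad\mathcal H_t[g]=v_t\cdot\nabla g+\frac\varepsilon2D:\nabla^2g+\frac12\nabla g\cdot D\nabla g.\tag{4}$$
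We solve it in formal power series of $(y,\varepsilon)$, replacing $v_t$ and $f$ by their Taylor series. Since fluctuations have size $\sqrt\varepsilon$, the monomial $\varepsilon^jy^\gamma$ is given the *degree* $2j+|\gamma|$. A series has *order* $k$ if it contains no term of degree less than $k$.

Take $\theta_t\cdot y$ as the part of degree one of $g_t$. Because $v_t(0)+D\theta_t=0$, the part of degree $k+1$ drops out of the equation of degree $k$. The equation of degree one holds by (2), and that of degree two gives the term $\frac12y\cdot K_ty$. Each further degree gives a linear differential equation whose coefficients are determined by the lower degrees. Terms independent of $y$ do not enter $\mathcal H_t$ and are obtained by quadrature. Thus $g$ is well defined for a regular problem, and we write
$$g_0(0,\varepsilon)=\sum_{m\geq0}\mathcal Z_m\varepsilon^m,\qquad\mathcal Z_0=J(\phi),\qquad\mathcal Z_1=\frac12\int_0^TD:K_t\,dt.$$

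The next statement is a version of the classical Laplace expansion [2, 3]. A short proof under our assumptions is included in Appendix A.

**Proposition 1.** *For every regular problem and every $M\geq1$,*
$$Z_\varepsilon=\sum_{m=0}^M\mathcal Z_m\varepsilon^m+\mathrm O(\varepsilon^{M+1}).$$

To count unknowns, let
$$\mathcal P_k=\operatorname{span}\{\varepsilon^jy^\gamma:\ \gamma\neq0,\ 2\leq2j+|\gamma|\leq k\},\qquad\nu_k=\dim\mathcal P_k,$$
and let $\Pi_k$ be the projection that keeps these monomials. Then $\nu_1=0$, $\nu_2=d(d+1)/2$, and $\nu_k\sim d^k/k!$ as $d\to\infty$ for fixed $k\geq2$. The coefficients of $\Pi_kg_t$ solve a closed backward system of $\nu_k$ equations. As $\varepsilon^M$ has degree $2M$, the hierarchy computes $\mathcal Z_M$ with $\nu_{2M}$ unknowns and one quadrature.

### 2.3. Schemes along the instanton

We allow any other choice of unknowns, and we provide the instanton at no cost. Fix an arbitrary integer $r$. The *data* $\mathsf d_t$ at time $t$ consist of $t$, $\phi_t$, $\theta_t$, and the derivatives of order at most $r$ of $b$ at $(t,\phi_t)$ and of $f$ at $\phi_T$.

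A *scheme of size $n$* is a system for $z_t\in\mathbb R^n$,
$$\dot z_t=F(\mathsf d_t,z_t),\qquad\Gamma_0(\mathsf d_0,z_0)=0,\qquad\Gamma_T(\mathsf d_T,z_T)=0,\tag{5}$$
together with an output
$$\widehat{\mathcal Z}=L_0(\mathsf d_0,z_0)+\int_0^TL(\mathsf d_t,z_t)\,dt+L_T(\mathsf d_T,z_T).\tag{6}$$
All these maps are continuous, and $F$ is locally Lipschitz in $z$. They may depend on $d,M,T,D,x_0$, but they see the problem $(b,f)$ only through the data.

The scheme is *well posed* on a class of problems if (5) has exactly one solution for each of them, and this solution depends continuously on the data in the uniform norm. It is *backward* if its only boundary condition has the form $z_T=\Gamma(\mathsf d_T)$. The Riccati formula of [10] is a backward scheme of size $\nu_2$.

## 3. Minimal expansions of the free energy

We construct a smaller scheme in Section 3.1 and show in Section 3.2 that it is optimal.

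### 3.1. A forward–backward expansion

Keep only
$$G_t=\theta_t\cdot y+\Pi_{M+1}g_t,$$
and introduce the corresponding tilted drift and Girsanov weight,
$$u_t=v_t+D\nabla G_t,\qquad\alpha_t=\partial_tG_t+\mathcal H_t[G_t].$$
The control $\nabla G$ differs from the optimal one at order $M+1$. The cost of a control is stationary at the optimum, so the cost of $\nabla G$ should be accurate up to terms of order $2M+2$, that is, up to $\varepsilon^{M+1}$. This cost involves the mean of $\alpha_t$ along the tilted process. Since the nonconstant part of $\alpha_t$ is already small, a few cumulants of that process suffice.

We encode them in a series $\Lambda(p,\varepsilon)$ of order two, where $p\in\mathbb R^d$ has degree one. It stands for $\varepsilon\log\mathbb E[e^{p\cdot Y/\varepsilon}]$, with $Y$ the deviation from the instanton. For a series $h(y,\varepsilon)$, define
$$\mathcal M_\Lambda h=h(\nabla_p\Lambda+\varepsilon\nabla_p,\varepsilon)\,1,\qquad\langle h\rangle_\Lambda=(\mathcal M_\Lambda h)\big|_{p=0}.$$
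In words, each $y_i$ is replaced by the operator $\partial_{p_i}\Lambda+\varepsilon\partial_{p_i}$, and the result is applied to the constant $1$. These operators commute, being the conjugates of $\varepsilon\partial_{p_i}$ by $e^{\Lambda/\varepsilon}$. The forward system, for $\Lambda_t\in\mathcal P_M$ written in the variable $p$, is
$$\partial_t\Lambda_t=\Pi_M\Big(\frac12p\cdot Dp+p\cdot\mathcal M_{\Lambda_t}u_t\Big),\qquad\Lambda_0=0.\tag{7}$$

**Theorem 2.** *For every regular problem and every $M\geq1$, equation (7) has a unique solution on $[0,T]$, and*
$$\sum_{m=0}^M\mathcal Z_m\varepsilon^m=\big\langle f(\phi_T+\cdot)-G_T\big\rangle_{\Lambda_T}+\int_0^T\langle\alpha_t\rangle_{\Lambda_t}\,dt\pmod{\varepsilon^{M+1}}.\tag{8}$$
*Hence $\mathcal Z_M$ is the output of a scheme that is well posed on all regular problems and has size*
$$N=\nu_{M+1}+\nu_M=\binom{d+M+2}{M+1}-2d-M-2.\tag{9}$$

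For $M=1$ the forward system is empty, and (8) is the Riccati formula of [10].

### 3.2. Lower bounds

Let $\mathcal C$ be the class of regular problems in which $f$ is affine and, if $d\geq2$, the drift coincides near the instanton with a polynomial of degree at most two in $x$, with time-dependent coefficients.

**Theorem 3.** *Let $d,M\geq1$. There is $\delta>0$, depending only on $d,M,T$, such that a scheme well posed on $\mathcal C$ satisfies $|\widehat{\mathcal Z}-\mathcal Z_M|\geq\delta$ for some problem in $\mathcal C$ in each of the following cases:*

*(i) its size is less than $\nu_{M+1}+\nu_M$;*

*(ii) it is backward and its size is less than $\nu_{2M}$.*

The minimal sizes are therefore exactly $\nu_{M+1}+\nu_M$ and $\nu_{2M}$, both on $\mathcal C$ and on all regular problems.

The mechanism is that the two halves of $[0,T]$ communicate only through $z_{T/2}$. A perturbation of degree $k$ in the first half and one of degree $2M+2-k$ in the second contribute to $\mathcal Z_M$ through a Gaussian covariance. The rank of this covariance is set by the smaller degree, and the ranks add up to (9). A backward scheme has to summarize the second half without knowing the first. It must then keep all degrees up to $2M$.

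Theorem 3 uses time-dependent drifts and gives no useful value of $\delta$. The following example removes both drawbacks, at the price of lower order terms in $d$.

**Theorem 4.** *Let $M\geq2$, $d\geq M+2$, $D=I$, $x_0=0$, $f(x)=x_1$ and $m=\binom{d-1}{M+1}$. There are time-independent potentials $V_{a,c}$, indexed by unit vectors $a,c\in\mathbb R^m$, such that $\frac12I\leq\nabla^2V_{a,c}\leq\frac32I$, the problems with $b=-\nabla V_{a,c}$ are regular, and*
$$\mathcal Z_M=\kappa_0+\kappa\,a\cdot c$$
*for constants $\kappa_0$ and $\kappa\neq0$. Any scheme of size less than $m$ that is well posed on this family has error at least $|\kappa|$ on one of its members.*

In the worst case, such a scheme does no better than returning the constant $\kappa_0$. Since $m\sim d^{M+1}/(M+1)!$, the size (9) is asymptotically optimal even for small gradient perturbations of the Ornstein–Uhlenbeck process.

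**Remark 1 (Quadratic drifts).** A quadratic drift has only $\mathrm O(d^3)$ coefficients at each time, while the bounds in Theorem 3 grow like $d^{M+1}$ and $d^{2M}$. The high order tensors are thus generated by the dynamics, and are needed even when the high order derivatives of $b$ vanish. The quadratic drifts in our proof have large, rapidly oscillating coefficients.

**Remark 2 (Repeated sweeps).** A succession of forward and backward integrations, each using the earlier ones at the current time and at its starting endpoint, is a single scheme whose size is the sum of their sizes. Sweeps of dimension $d$ must therefore be repeated at least $N/d$ times to give $\mathcal Z_M$ exactly. Boundary conditions coupling $z_0$ and $z_T$ can be separated by carrying a constant copy of $z_0$, so they save at most a factor two.

## 4. Applications

We now write out the first case in which the two minimal sizes differ, and then compare these sizes.

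### 4.1. The second order correction

Let $M=2$ and $A_t=\nabla b+DK_t$. Denote by $b_k$ and $f_k$ the Taylor terms of degree $k$ of $b(t,\phi_t+y)$ and $f(\phi_T+y)$. The part of degree three of $G$ is
$$G^{(3)}_t=\tfrac16Q_t[y,y,y]+\varepsilon\,\eta_t\cdot y,$$
and it solves
$$\partial_tG^{(3)}+A_ty\cdot\nabla G^{(3)}+\frac\varepsilon2D:\nabla^2G^{(3)}+b_2\cdot K_ty+b_3\cdot\theta_t=0,\qquad G^{(3)}_T=f_3.$$
Equation (7) reduces to $\Lambda_t=\frac12p\cdot C_tp$, with
$$\dot C=AC+CA^{\mathrm T}+D,\qquad C_0=0.$$
If $\mathbb E_t$ is the mean over $y\sim\mathcal N(0,C_t)$, with $\varepsilon$ set to $1$, then (8) gives
$$\mathcal Z_2=\mathbb E_T[f_4]+\int_0^T\mathbb E_t\Big[b_4\cdot\theta_t+b_3\cdot K_ty+b_2\cdot\nabla G^{(3)}+\frac12\nabla G^{(3)}\cdot D\nabla G^{(3)}\Big]dt.$$
The unknowns are $K,Q,\eta,C$. No tensor of order four is propagated.

As a check, take $d=D=1$, $b=0$, $x_0=0$, and a regular problem with instanton $0$ and $f=\lambda x^3/6+\mu x^4/24+\mathrm O(x^5)$. Then $K=0$, $Q=\lambda$, $\eta_t=\lambda(T-t)/2$ and $C_t=t$, so that
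$$\mathcal Z_2=\frac{\mu T^2}8+\frac{\lambda^2}8\int_0^T\big(3t^2+2t(T-t)+(T-t)^2\big)dt=\frac{\mu T^2}8+\frac{5\lambda^2T^3}{24}.$$
This is the usual correction to Laplace's formula.

### 4.2. Number of equations

The table lists the exact minimal sizes given by Theorems 2 and 3.

| $d$ | $M=1$, either type | $M=2$, backward | $M=2$, general | $M=3$, backward | $M=3$, general |
|---:|---:|---:|---:|---:|---:|
| 2 | 3 | 17 | 12 | 44 | 26 |
| 10 | 55 | 1,055 | 340 | 9,062 | 1,340 |
| 100 | 5,050 | 4,603,175 | 181,900 | 1,710,507,920 | 4,780,025 |

## 5. Discussion

Measured by the number of differential equations, the free energy formula of Ferré and Grafke cannot be improved at first order. At higher orders, its backward continuation cannot be compressed by any change of unknowns. One forward sweep lowers the exponent of $d$ from $2M$ to $M+1$, and further sweeps bring no additional gain.

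These statements count unknowns, and not the operations needed to evaluate the right-hand sides. They are worst case results, so they are compatible with good approximations under spectral decay, as in [19]. They do not cover Monte Carlo evaluation of the coefficients or direct quadrature of multiple time integrals, and they say nothing about the variance of tilted estimators. For time-independent drifts we have determined only the leading term of the minimal size for $M\geq2$, and its exact value remains open.

## Appendix A. Proofs of Proposition 1 and Theorem 2

Throughout the appendices, $\chi$ is a smooth function with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius two.

### A.1. Proof of Proposition 1

Let $\bar g$ be the sum of the terms of $g$ of degree at most $2M+1$, multiplied by $\chi(y)$. By Section 2.2, the Taylor series of $\bar\alpha=\partial_t\bar g+\mathcal H_t[\bar g]$ has order $2M+2$. Hence, for $|y|\leq1$ and $\varepsilon\leq1$,
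$$|\bar\alpha_t|+|f(\phi_T+y)-\bar g_T|\leq C(|y|+\sqrt\varepsilon)^{2M+2},\qquad|v_t+D\nabla\bar g_t|\leq C(|y|+\sqrt\varepsilon).$$
Let $dY=(v_t+D\nabla\bar g_t)(Y)\,dt+\sqrt\varepsilon\,\sigma\,dB$ with $Y_0=0$, and write $\|\cdot\|$ for the uniform norm on $[0,T]$. For $\rho\leq1$, Girsanov's theorem and Itô's formula give, as in [10, Appendix A],
$$\mathbb E\big[e^{f(X_T)/\varepsilon};\|X-\phi\|<\rho\big]=e^{\bar g_0(0,\varepsilon)/\varepsilon}\,\mathbb E\big[e^{R/\varepsilon};\|Y\|<\rho\big],\tag{10}$$
where $R=f(\phi_T+Y_T)-\bar g_T(Y_T)+\int_0^T\bar\alpha_t(Y_t)\,dt$.

Put $\Xi=1+\|B\|$. By Gronwall's lemma, $|Y_t|\leq C\sqrt\varepsilon\,\Xi$ until $Y$ leaves the unit ball. Thus $\{\|Y\|\geq\rho\}$ has exponentially small probability. On its complement,
$$|R|/\varepsilon\leq C\min\big(\varepsilon^M\Xi^{2M+2},\,(\rho+\sqrt\varepsilon)\,\Xi^2\big),$$
with $C$ independent of $\rho$. The variable $\Xi$ has Gaussian tails and $|e^s-1|\leq|s|e^{|s|}$. For a fixed small $\rho$, the last expectation in (10) is therefore $1+\mathrm O(\varepsilon^M)$.

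For every closed set $E$ of paths, the Freidlin–Wentzell principle and Varadhan's upper bound [6, Sections 4.3 and 5.6] give
$$\limsup_{\varepsilon\to0}\varepsilon\log\mathbb E\big[e^{f(X_T)/\varepsilon};X\in E\big]\leq\sup_EJ.$$
They apply because $X$ is a Lipschitz function of $\sqrt\varepsilon B$ and $f$ is Lipschitz. Since $J$ has compact superlevel sets and a unique maximizer, the right side is less than $J(\phi)$ for $E=\{\|\varphi-\phi\|\geq\rho\}$. This part of the expectation is exponentially negligible compared with (10), and the proposition follows. ∎

### A.2. Proof of Theorem 2

The remainder $w=g-G$ is the sum of a series in $\varepsilon$ alone and a series of order $M+2$. With $\mathcal A_t=u_t\cdot\nabla+\frac\varepsilon2D:\nabla^2$, equation (4) becomes
$$\partial_tw+\mathcal A_tw+\tfrac12\nabla w\cdot D\nabla w=-\alpha.\tag{11}$$
The drift $u_t$ has order one, so $\mathcal A_t$ does not lower the order. The quadratic term has order $2M+2$. Hence $\alpha$ is also the sum of a series in $\varepsilon$ alone and a series of order $M+2$.

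Each operator $\mathsf y_i=\partial_{p_i}\Lambda+\varepsilon\partial_{p_i}$ raises the order by at least one. If $h$ has order $n$, so does $\mathcal M_\Lambda h$. If moreover $\Lambda-\Lambda'$ has order $k\geq2$, replacing the factors $\mathsf y_i$ one at a time shows that
$$\mathcal M_\Lambda h-\mathcal M_{\Lambda'}h\quad\text{has order }n+k-2.\tag{12}$$

Consider (7) without the projection. By (12), its part of degree $k$ reads
$$\partial_t\Lambda^{(k)}=p\cdot(\nabla b+DK)\nabla_p\Lambda^{(k)}+\text{terms determined by }\Lambda^{(2)},\dots,\Lambda^{(k-1)}.$$
These equations are linear and can be solved successively on $[0,T]$. They define a formal solution $\Lambda^\infty$ vanishing at $p=0$, and $\Lambda=\Pi_M\Lambda^\infty$ is the unique solution of (7).

Build the operators $\mathsf y_i$ from $\Lambda^\infty$, and let $h$ be independent of time. Differentiating $\mathcal M_{\Lambda^\infty}h=e^{-\Lambda^\infty/\varepsilon}h(\varepsilon\nabla_p,\varepsilon)e^{\Lambda^\infty/\varepsilon}$, monomial by monomial, gives
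$$\varepsilon\,\partial_t\mathcal M_{\Lambda^\infty}h=h(\mathsf y,\varepsilon)\,\partial_t\Lambda^\infty-(\partial_t\Lambda^\infty)\,\mathcal M_{\Lambda^\infty}h.$$
The last term vanishes at $p=0$. In the first, insert $\partial_t\Lambda^\infty=\frac12p\cdot Dp+p\cdot u(\mathsf y,\varepsilon)1$ and move the factors $p_i$ to the left using $[h(\mathsf y,\varepsilon),p_i]=\varepsilon(\partial_ih)(\mathsf y,\varepsilon)$. This yields
$$\frac d{dt}\langle h\rangle_{\Lambda^\infty_t}=\langle\mathcal A_th\rangle_{\Lambda^\infty_t}.$$
Since $\Lambda^\infty_0=0$ and $G$ vanishes at $y=0$, we have $\langle w_0\rangle_{\Lambda_0^\infty}=g_0(0,\varepsilon)$. Integrating the derivative of $\langle w_t\rangle_{\Lambda^\infty_t}$ and using (11), we obtain
$$g_0(0,\varepsilon)=\langle w_T\rangle_{\Lambda^\infty_T}+\int_0^T\Big\langle\alpha_t+\tfrac12\nabla w_t\cdot D\nabla w_t\Big\rangle_{\Lambda^\infty_t}dt.$$
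The quadratic term contributes a multiple of $\varepsilon^{M+1}$. Replacing $\Lambda^\infty$ by $\Lambda$ does not affect series in $\varepsilon$ alone. By (12), it changes the other terms at order $(M+2)+(M+1)-2=2M+1$, which at $p=0$ means a multiple of $\varepsilon^{M+1}$. This proves (8).

The unknowns $(\Pi_{M+1}g,\Lambda)$ satisfy equations that are polynomial in themselves and in the data, with $r=2M$. They are solved first backward and then forward, so the system is well posed. The coefficient of $\varepsilon^M$ in (8) has the form (6).

To count the unknowns, send $\varepsilon^jy^\gamma\in\mathcal P_{M+1}$ to $s^{2j}y^\gamma$, and $\varepsilon^jy^\gamma\in\mathcal P_M$ to $s^{2j+1}y^\gamma$. This lists once each monomial in $(s,y)$ of ordinary degree at most $M+1$, except the $M+2$ powers of $s$ and the $2d$ monomials $y_i$ and $sy_i$. Formula (9) follows. ∎

## Appendix B. Proof of Theorem 3

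An affine change of coordinates preserves schemes, the class $\mathcal C$ and $\mathcal Z_M$. We may thus assume $x_0=0$ and $D=I$. Set $f(x)=x_1$ and $\tau=T/2$. We first prove the bounds with polynomial drifts, and reduce their degree to two in Section B.5.

We use the Borsuk–Ulam theorem in the following form: a continuous map from a sphere centred at the origin of $\mathbb R^k$ to $\mathbb R^n$, with $n<k$, takes the same value at two antipodal points.

### B.1. Test problems

Let $A_t$ be a smooth matrix function with compact support in $(0,\tau)$. Define $\theta$ by $\dot\theta=-A^{\mathrm T}\theta$ and $\theta_T=e_1$. It never vanishes, and equals $e_1$ on $[\tau,T]$. Consider
$$b(t,x)=A_tx-\theta_t+\beta(t,x),\tag{13}$$
where $\beta$ is polynomial in $x$, has no term of degree less than two, and has smooth coefficients compactly supported in $(0,\tau)\cup(\tau,T)$. Then $(0,\theta)$ solves (2). We call (13) a *test problem* if (3) has a solution on $[0,T]$ along this path.

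**Lemma 5.** *Every test problem agrees near $[0,T]\times\{0\}$ with a regular problem whose instanton is $0$.*

*Proof.* For small $\lambda>0$, equation (3) with right-hand side $-2\lambda I$ still has a solution $K^\lambda$ on $[0,T]$. Put
$$S(t,x)=\theta_t\cdot x+\tfrac12\chi(x/s)\,x\cdot K^\lambda_tx.$$
Then $S(T,\cdot)=f$ and $|\nabla S-\theta|\leq Cs$. Fix $s$ so small that $\theta\cdot\nabla S$ has a positive lower bound. Let $\bar b=Ax-\theta+\chi\beta$ and
$$H=\partial_tS+\bar b\cdot\nabla S+\tfrac12|\nabla S|^2+\tfrac12|\theta|^2.$$
Direct substitution gives $H=0$ for large $|x|$, and $H=-\lambda|x|^2+\mathrm O(|x|^3)$ near $0$, uniformly in $t$. So $H$ is bounded, and negative for $0<|x|\leq2\rho$ if $\rho$ is small.

Replace $\bar b$ by the Lipschitz drift $\tilde b=\bar b-\mu(1-\chi(x/\rho))\theta$. For large $\mu$, the corresponding function $\tilde H$ is negative for all $x\neq0$. Differentiating $S(t,\varphi_t)$ gives
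$$J(\varphi)=\int_0^T\Big(\tilde H-\tfrac12|\theta|^2-\tfrac12|\dot\varphi-\tilde b-\nabla S|^2\Big)dt,$$
whose unique maximizer is $\varphi=0$. ∎

Both $\mathcal Z_M$ and the output of a scheme depend only on derivatives along the instanton, so we can work directly with test problems. Write $g=\theta_t\cdot y-\frac12\int_t^T|\theta_s|^2ds+h$. Equation (4) becomes
$$\mathcal Dh+\tfrac12|\nabla h|^2+\beta\cdot(\theta+\nabla h)=0,\qquad h_T=0,\qquad\mathcal D=\partial_t+A_ty\cdot\nabla+\frac\varepsilon2\Delta,\tag{14}$$
and $\mathcal Z_M$ is the coefficient of $\varepsilon^M$ in $h_0(0,\varepsilon)$.

### B.2. Interaction between the two halves

Let $\mathcal E_k^-$ and $\mathcal E_k^+$ be the spaces of homogeneous polynomials of degree $k\geq2$ in $x$, with coefficients in $C_c^\infty(0,\tau)$ and $C_c^\infty(\tau,T)$ respectively. For finite sums $P^\pm$ of such polynomials, take
$$\beta=(P^-+P^+)\,\theta/|\theta|^2,$$
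and denote the resulting coefficient by $\mathcal Z_M(A,P^-,P^+)$. The data on $[0,\tau]$ depend only on $(A,P^-)$, and those on $[\tau,T]$ only on $P^+$.

When $\beta=0$, equation (3) has the solution $K=0$. Hence $\mathcal Z_M$ is defined and smooth for small $P^\pm$ in any finite-dimensional space, and we can set
$$\mathcal B_A(P^-,P^+)=\partial_a\partial_c\,\mathcal Z_M(A,aP^-,cP^+)\big|_{a=c=0}.$$
Let $\xi$ be the Gaussian process $d\xi=A_t\xi\,dt+dB$, $\xi_0=0$.

**Lemma 6.** *Let $P^-\in\mathcal E_k^-$ and $P^+\in\mathcal E_l^+$. If $k+l>2M+2$, then $\mathcal B_A(P^-,P^+)=0$. If $k+l=2M+2$, then*
$$\mathcal B_A(P^-,P^+)=\operatorname{Cov}\Big(\int_0^\tau P^-_t(\xi_t)\,dt,\ \int_\tau^TP_t^+(\xi_t)\,dt\Big).$$

*Proof.* By (14), the first derivatives $h^\pm$ and the mixed derivative $h^{-+}$ of $h$ vanish at time $T$ and satisfy
$$\mathcal Dh^\pm=-P^\pm,\qquad\mathcal Dh^{-+}=-\nabla h^-\cdot\nabla h^+-\frac\theta{|\theta|^2}\cdot(P^-\nabla h^++P^+\nabla h^-).$$
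The operator $\mathcal D$ preserves degrees. The two source terms in the last equation therefore have degrees $k+l-2$ and $k+l-1$, and only degree $2M$ contributes to $\mathcal Z_M$. This proves the first claim.

If $k+l=2M+2$, only the first source term contributes. Setting $\varepsilon=1$, Itô's formula gives
$$\mathcal B_A(P^-,P^+)=\mathbb E\int_0^T\nabla h_t^-\cdot\nabla h_t^+(\xi_t)\,dt,\qquad\int_0^TP_t^\pm(\xi_t)\,dt=h_0^\pm(0)+\int_0^T\nabla h_t^\pm(\xi_t)\cdot dB_t.$$
The Itô isometry concludes the proof. ∎

For $k\geq2$, let $I_k=\{\gamma\neq0:\ |\gamma|\leq k,\ |\gamma|\equiv k \bmod 2\}$. Its cardinality is $\nu_k-\nu_{k-1}$.

**Lemma 7.** *Let $(\rho_j)$ be linearly independent continuous functions on the time interval of $\mathcal E_k^\pm$. Then the linear forms*
$$P\mapsto\int\rho_{|\gamma|}(t)\,\mathbb E[\partial^\gamma P_t(B_1)]\,dt,\qquad\gamma\in I_k,$$
*are linearly independent on $\mathcal E_k^\pm$.*

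*Proof.* Suppose a combination with coefficients $q_\gamma$ vanishes, and put $q_j(v)=\sum_{|\gamma|=j}q_\gamma v^\gamma$. Test it on $P_t(x)=\psi(t)(v\cdot x)^k$, with $\psi$ arbitrary. Independence of the $\rho_j$ gives $q_j(v)\,\mathbb E[(v\cdot B_1)^{k-j}]=0$ for each $j$ and $v$. Since $k-j$ is even, $q_j=0$. ∎

### B.3. General schemes

Take $A=0$, so that $\xi=B$. For polynomials $P,Q$ and $s\leq t$, the Hermite expansion gives
$$\operatorname{Cov}(P(B_s),Q(B_t))=\sum_{\gamma\neq0}\frac{s^{|\gamma|}}{\gamma!}\,\mathbb E[\partial^\gamma P(B_s)]\,\mathbb E[\partial^\gamma Q(B_t)].$$
Let $2\leq k\leq2M$ and $l=2M+2-k$. By homogeneity and Lemma 6, on $\mathcal E_k^-\times\mathcal E_l^+$ we have
$$\mathcal B_0(P^-,P^+)=\sum_{\gamma\in I_{\min(k,l)}}\frac1{\gamma!}\int_0^\tau s^{\frac{k+|\gamma|}2}\,\mathbb E[\partial^\gamma P^-_s(B_1)]\,ds\int_\tau^Tt^{\frac{l-|\gamma|}2}\,\mathbb E[\partial^\gamma P^+_t(B_1)]\,dt.$$
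By Lemma 7, this form has rank $|I_{\min(k,l)}|$. Choose that many elements of each space on which its matrix is the identity.

Collect these elements for all $k$. By the first part of Lemma 6, the matrix of $\mathcal B_0$ is block triangular, hence invertible. The number $\min(k,l)$ takes each of the values $2,\dots,M$ twice and the value $M+1$ once. The matrix therefore has size $\nu_{M+1}+\nu_M=N$.

After a change of basis, we have test problems indexed by small $(a,c)\in\mathbb R^N\times\mathbb R^N$, where $a$ determines the data before $\tau$ and $c$ those after $\tau$, and the mixed Hessian of $\mathcal Z_M(a,c)$ at the origin is the identity. Thus
$$\mathcal Z_M(a,a)+\mathcal Z_M(-a,-a)-\mathcal Z_M(a,-a)-\mathcal Z_M(-a,a)=4|a|^2+\mathrm O(|a|^3).\tag{15}$$
Fix a small sphere and $\delta>0$ such that (15) is at least $8\delta$ on it.

Consider a well-posed scheme of size $n<N$. The Borsuk–Ulam theorem, applied to $a\mapsto z_\tau(a,a)$, gives a point of the sphere with $z_\tau(a,a)=z_\tau(-a,-a)$. Follow the solution for $(a,a)$ up to time $\tau$, and the solution for $(-a,-a)$ afterwards. This path solves (5) for the problem $(a,-a)$, so it is the solution for that problem. The same holds with the signs exchanged.

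The output (6) is a sum of one contribution from each half. Consequently, the left side of (15) vanishes when $\mathcal Z_M$ is replaced by $\widehat{\mathcal Z}$. One of the four errors is then at least $2\delta$.

### B.4. Backward schemes

To $P^+\in\mathcal E_l^+$ associate the polynomial
$$U(y)=\int_\tau^T\mathbb E[P_t^+(y+B_{t-\tau})]\,dt=U(0)+\sum_{\gamma\in I_l}\frac{y^\gamma}{\gamma!}\int_\tau^T(t-\tau)^{\frac{l-|\gamma|}2}\,\mathbb E[\partial^\gamma P_t^+(B_1)]\,dt.$$
By Lemma 7, there is a subspace $\mathcal F_l\subset\mathcal E_l^+$ of dimension $|I_l|$ on which $U$ is constant only for $P^+=0$. The space $\mathcal F=\mathcal F_2\oplus\dots\oplus\mathcal F_{2M}$ has dimension $\nu_{2M}$.

We claim that the forms $\mathcal B_A(P^-,\cdot)$ span the dual of $\mathcal F$. Otherwise they all vanish on some nonzero $P^+\in\mathcal F$. Let $l$ be the lowest degree present in $P^+$, let $U$ correspond to this component, and put $k=2M+2-l$. By Lemma 6 and the Markov property,
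$$\int_0^\tau\operatorname{Cov}\big(P_t^-(\xi_t),U(\xi_\tau)\big)\,dt=0\qquad\text{for all }A\text{ and all }P^-\in\mathcal E_k^-.$$
Letting the support of $P^-$ approach $\tau$, we find $\operatorname{Cov}(P(\xi_\tau),U(\xi_\tau))=0$ for every homogeneous polynomial $P$ of degree $k$.

This is a polynomial identity in the covariance matrix $C_\tau$ of $\xi_\tau$. Take $A_t=\psi(t)S$, with $\psi\geq0$ a nonzero bump function and $S$ symmetric. From $\dot C=AC+CA^{\mathrm T}+I$, the differential of $S\mapsto C_\tau$ at $0$ is multiplication by $2\int t\psi(t)\,dt>0$. The identity thus holds on an open set of symmetric matrices, and hence for every covariance matrix.

Choose the covariance $vv^{\mathrm T}$. If $\zeta$ is a standard normal variable and $U_j$ is the homogeneous part of degree $j$ of $U$, we get
$$P(v)\sum_{j\geq1}\operatorname{Cov}(\zeta^k,\zeta^j)\,U_j(v)=0\qquad\text{for all }v\in\mathbb R^d.$$
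Only indices $j$ with the parity of $k$ occur, and for these $\operatorname{Cov}(\zeta^k,\zeta^j)>0$. So $U$ is constant, a contradiction. The claim is proved.

Choose $\nu_{2M}$ pairs $(A^i,P_i^-)$ whose forms are a basis of the dual of $\mathcal F$. For a fixed small $s>0$, the map with components
$$\Phi_i(P^+)=\mathcal Z_M(A^i,sP_i^-,P^+)-\mathcal Z_M(A^i,0,P^+)$$
has an invertible differential at $0$, namely $s\mathcal B_{A^i}(P_i^-,\cdot)+\mathrm O(s^2)$. After decreasing $\delta$, we have on a small sphere of $\mathcal F$
$$\max_i|\Phi_i(P^+)-\Phi_i(-P^+)|\geq8\delta.\tag{16}$$

For a backward scheme, the solution on $[\tau,T]$ depends only on $P^+$. If the size is less than $\nu_{2M}$, the Borsuk–Ulam theorem gives a point of the sphere with $z_\tau(P^+)=z_\tau(-P^+)$. For any choice of the first half, the solutions for $P^+$ and $-P^+$ then coincide on $[0,\tau]$. The difference of their outputs is therefore independent of the first half. So the left side of (16) vanishes when $\mathcal Z_M$ is replaced by $\widehat{\mathcal Z}$, and one of the errors is again at least $2\delta$.

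This completes the proof for $d=1$.

### B.5. Reduction to quadratic drifts

Let $d\geq2$, and write $[V,W]=V\cdot\nabla W-W\cdot\nabla V$. We need the classical fact that every homogeneous vector field of degree $k+1\geq3$ is a sum of brackets of homogeneous fields of degrees $2$ and $k$. To verify it, take $j,l\neq i$, possibly equal, and $|\gamma|=k$:
$$\begin{aligned}
[x_jx_l\partial_j,\ x^\gamma\partial_i]&=\gamma_j\,x_lx^\gamma\partial_i,\\
[x_ix_j\partial_i,\ x_i^k\partial_i]&=(k-1)\,x_i^kx_j\partial_i,\\
[x_i^2\partial_j,\ x_i^{k-1}x_j\partial_i]&=x_i^{k+1}\partial_i-2x_i^kx_j\partial_j.
\end{aligned}$$
The first line gives all monomial fields in direction $i$ with at least two factors other than $x_i$. The second gives those with one such factor. The third gives the remaining one, since its last term is of the first kind.

Suppose that $\beta$ contains a term $\psi(t)[V,W]$, where $\psi$ is supported in one of the two open half intervals. Let $\tilde\psi$ be a smooth cutoff in the same half, equal to $1$ on the support of $\psi$. Replace this term by
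$$\sqrt{2\omega}\,\big(\psi(t)\cos(\omega t)\,V+\tilde\psi(t)\sin(\omega t)\,W\big).\tag{17}$$
We show that for large $\omega$ the result is a test problem, and that $\mathcal Z_M$ changes by $\mathrm O(\omega^{-1/2})$.

Let $q$ be the truncation of $\theta\cdot y+h$ at degree $2M$, and let $\mathsf X_Vq$ be the same truncation of $V\cdot\nabla q$. Since these operators raise degrees, $[\mathsf X_V,\mathsf X_W]=\mathsf X_{[V,W]}$. By (14), the original and modified problems give finite-dimensional equations
$$\dot q=\Psi(t,q)-\psi\,\mathsf X_{[V,W]}q\qquad\text{and}\qquad\dot q=\Psi(t,q)+\sqrt\omega\,\mathsf N(t,\omega t)q,$$
with the same smooth $\Psi$ and with
$$\mathsf N(t,s)=-\sqrt2\,\big(\psi(t)\cos s\ \mathsf X_V+\tilde\psi(t)\sin s\ \mathsf X_W\big).$$
Let $\mathsf N_1$ be the primitive of $\mathsf N$ in $s$ with mean zero. The mean of $\mathsf N\mathsf N_1$ over a period is $-\psi\,\mathsf X_{[V,W]}$. Let $\mathsf N_2$ be the primitive with mean zero of $\mathsf N\mathsf N_1+\psi\,\mathsf X_{[V,W]}$. The substitution
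$$q=\big(I+\omega^{-1/2}\mathsf N_1(t,\omega t)+\omega^{-1}\mathsf N_2(t,\omega t)\big)\tilde q$$
is the identity at times $0$ and $T$. It turns the modified equation into the original one, up to an error $\mathrm O(\omega^{-1/2})$ on bounded sets. By Gronwall's lemma, the modified solution exists on $[0,T]$ and is within $\mathrm O(\omega^{-1/2})$ of the original one. Its coefficients include $K$ and, at time $0$, $\mathcal Z_M$. This proves the assertion.

The estimate is uniform over the finitely many compact families used in Sections B.3 and B.4, with $\omega$ and $\tilde\psi$ chosen independently of the point on the sphere. The replacement (17) preserves the instanton and its momentum, the continuity in the parameters, and the separation of the data between the two halves. It also lowers the degree of the term replaced. After finitely many replacements, with the frequencies chosen one after another, all the drifts are quadratic and each value of $\mathcal Z_M$ has changed by at most $\delta$.

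The left sides of (15) and (16) remain at least $4\delta$. The same two arguments now give an error of at least $\delta$ on a problem which, by Lemma 5, belongs to $\mathcal C$. ∎

## Appendix C. Proof of Theorem 4

For $b=-x$ and $f=x_1$, the instanton is $\phi_t=\ell(t)e_1$ with $\ell(t)=e^{-T}\sinh t$, and $\theta_t=e^{t-T}e_1$. Let $\tau=T/2$. Choose nonzero smooth functions $\chi_-,\chi_+\geq0$ with compact supports in $(0,\ell(\tau))$ and $(\ell(\tau),\ell(T))$.

Index the coordinates of $\mathbb R^m$ by the subsets $S\subset\{2,\dots,d\}$ of cardinality $M+1$, and put $P_a(x)=\sum_Sa_S\prod_{i\in S}x_i$. For a small $\lambda>0$, define
$$V_{a,c}=\tfrac12|x|^2-U,\qquad U(x)=\lambda\,\chi(0,x_2,\dots,x_d)\big(\chi_-(x_1)P_a(x)+\chi_+(x_1)P_c(x)\big).$$
The function $U$ has compact support, so the bounds on $\nabla^2V_{a,c}$ hold for small $\lambda$.

*Regularity.* On the first axis, $U$ and $\partial_1U$ vanish to order $M+1\geq3$. Hence $(\phi,\theta)$ still solves (2), and $K=0$ solves (3). Moreover $|\nabla U(\phi_t+y)|\leq C\lambda\min(|y|,|y|^2)$. For $\varphi=\phi+y$, put $w=\dot y+y-\nabla U(\varphi)$. Since $\dot\theta=\theta$, an integration by parts gives
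$$J(\varphi)-J(\phi)=\int_0^T\Big(\theta\cdot\nabla U(\varphi)-\tfrac12|w|^2\Big)dt.$$
Gronwall's lemma yields $\|y\|\leq C\|w\|_{L^2}$. For small $\lambda$, the right side is therefore negative unless $y=0$. The problems are regular, and their data depend only on $a$ before $\tau$ and only on $c$ after $\tau$.

*The coefficient.* Equation (14) holds with $A=-I$ and $\beta=\nabla U(\phi_t+y)$, after subtracting the constant $f(\phi_T)$ from $g$. Add the Taylor series of $U(\phi_t+y)$ to its solution, and call the sum $h$. This changes nothing at times $0$ and $T$. Using $\dot\phi=\theta-\phi$, we find
$$\mathcal Dh+\tfrac12|\nabla h|^2+W-\tfrac12|\nabla U|^2=0,\qquad W=x\cdot\nabla U-\frac\varepsilon2\Delta U,$$
where $U$ and $W$ are evaluated at $x=\phi_t+y$.

Write $h^{(k)}$ for the part of degree $k$, and similarly for $U$ and $W$. All three series have order $M+1$, so the quadratic terms have order $2M>M+1$. In particular $\mathcal Dh^{(M+1)}=-W^{(M+1)}$, where
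$$W^{(M+1)}=\lambda\big(w_-(t)P_a+w_+(t)P_c\big),\qquad w_\pm=\ell\,\chi_\pm'(\ell)+(M+1)\chi_\pm(\ell).$$
Let $d\xi=-\xi\,dt+dB$, $\xi_0=0$, and set $\varepsilon=1$. The equation of degree $2M$ and the Itô isometry give, as in Lemma 6,
$$\mathcal Z_M=\mathbb E\int_0^T\Big(W^{(2M)}-\tfrac12|\nabla U^{(M+1)}|^2\Big)(t,\xi_t)\,dt+\frac12\operatorname{Var}\int_0^TW^{(M+1)}(t,\xi_t)\,dt.$$

Every monomial of $W^{(2M)}$ is odd in some coordinate, so this term has mean zero. The coordinates of $\xi$ are independent, with covariance $e^{-t}\sinh s$ at times $s\leq t$. Hence $\mathbb E|\nabla P_a(\xi_t)|^2$ depends on $a$ only through $|a|$, and
$$\mathbb E[P_a(\xi_s)P_c(\xi_t)]=(e^{-t}\sinh s)^{M+1}\,a\cdot c.$$
Since $\chi_-$ and $\chi_+$ have disjoint supports, only the variance couples $a$ and $c$. For unit vectors we obtain $\mathcal Z_M=\kappa_0+\kappa\,a\cdot c$, with
$$\kappa=\lambda^2\int_0^\tau w_-(s)\sinh^{M+1}s\,ds\int_\tau^Tw_+(t)\,e^{-(M+1)t}\,dt.$$

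To see that $\kappa\neq0$, note that $w_\pm=(\ell^M\dot\ell)^{-1}\frac d{dt}\big(\ell^{M+1}\chi_\pm(\ell)\big)$. For a smooth weight $\rho$, it follows that
$$\int w_\pm\,\rho\,dt=-\int\ell^{M+1}\chi_\pm(\ell)\,\frac d{dt}\Big(\frac\rho{\ell^M\dot\ell}\Big)dt.$$
For our two weights, $\rho/(\ell^M\dot\ell)$ is proportional to $\tanh t$ and to $e^{-(M+1)t}/(\sinh^Mt\,\cosh t)$. The first has a positive derivative and the second a negative one, so neither integral vanishes.

*The lower bound.* On the unit sphere of $\mathbb R^m$, the left side of (15) equals $4\kappa$. For a well-posed scheme of size less than $m$, the pasting argument of Section B.3 gives a point at which the same combination of outputs is zero. One of the four errors is at least $|\kappa|$. ∎
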